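# Worst-case near-optimality of backward scenario reduction for smoothed discrepancy distances

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 11K38, 41A46.

*Key words and phrases.* Stochastic programming, mixed-integer, scenario reduction, backward reduction, greedy algorithm, discrepancy.

**Abstract.** Backward reduction repeatedly deletes the scenario whose removal is cheapest after the probabilities have been optimally redistributed. We prove that for every probability distance of $L_r$ type, $2\le r<\infty$, its error with $n\ge Crj$ scenarios is at most the worst-case error of optimal reduction to $j$ scenarios. The worst case is taken over all distributions on the given scenarios, and $C$ is absolute. A distance defined by a maximum over $M$ test functions is covered by running the algorithm with $r\approx\log M$. For polyhedral discrepancies with fixed facet normals in $\mathbb R^s$ we obtain the error $O((\log n)^s/n)$ for every finitely supported distribution. The same order holds for optimal values of bounded mixed-integer two-stage programs with random right-hand side. Smoothing is necessary. Applied to the rectangular discrepancy itself, forward selection in $\mathbb R^2$ and backward reduction in $\mathbb R^4$ can leave a constant error, however many scenarios are kept.

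## 1 Introduction

A mixed-integer two-stage stochastic program with random right-hand side has the form

$$v(\mathbb P):=\inf\Big\{\langle c,x\rangle+\int_\Xi\Phi(\xi-Tx)\,\mathbb P(d\xi):x\in X\Big\},\tag{1}$$

$$\Phi(t):=\inf\{\langle u_1,y_1\rangle+\langle u_2,y_2\rangle: Wy_1+\bar Wy_2=t,\ y_1\ge0,\ y_2\in Y\},\tag{2}$$

where $\Xi\subset\mathbb R^s$ and $Y$ is a set of integer vectors. Each of the $N$ scenarios of $\mathbb P$ brings its own copy of the integer variables. One therefore replaces $\mathbb P$ by a measure $\mathbb Q$ on $n<N$ of these scenarios, and measures the error by a distance with $\zeta$-structure,

$$\mathbb D_{\mathcal F}(\mathbb P,\mathbb Q):=\sup_{f\in\mathcal F}\Big|\int f\,d\mathbb P-\int f\,d\mathbb Q\Big|.\tag{3}$$

Henrion, Küchler and Römisch [10] take for $\mathcal F$ the indicator functions of a class $\mathcal B$ of polyhedra with prescribed facet normals. This gives the *polyhedral discrepancy* $\alpha_{\mathcal B}$, and the *rectangular discrepancy* $\alpha_{\rm rect}$ if the normals are the unit vectors. The problem-based distance of [11] takes the integrands of the program themselves.

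For a fixed support, the best probabilities solve a convex problem, called *optimal redistribution*. The difficulty lies in choosing the support. The standard methods are the two greedy heuristics of [7, 9]. *Forward selection* repeatedly adds the scenario that gives the smallest error after redistribution. *Backward reduction* repeatedly deletes the scenario that gives the smallest such error. Both were adapted to discrepancies in [10, Section 5]; see also the survey [6]. They were found there to miss the optimum considerably, because the maximum in (3) is attained in many places at once. The following example shows that the failure can be complete.

**Example 1.1.** Let $n\ge2$ and $0<\eta<1/15$. In the plane, give mass $1/5$ to each of $a^\pm=\pm(1,1)$ and mass $3/10-\eta/2$ to each of $b^\pm=\pm(-1,1)$. Put the remaining mass $\eta$ on light points $(t_i,-t_i)$, $-1<t_1<\dots<t_n<1$, proportionally to $2^i$. The four corners alone achieve $\alpha_{\rm rect}\le\eta$. We claim that after $n$ steps forward selection has error at least $1/5$, however ties are broken.

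A single point $\xi$ has error $1-\mathbb P(\{\xi\})$, so one of $b^\pm$ is chosen first. Now consider any support consisting of $b^\pm$ and some light points. Let $g$ be the largest mass of a run of consecutive unselected light points. Then the optimal error is $1/5+g$.

For the upper bound, move the mass of $a^\pm$ to $b^\pm$. This changes the mass of a rectangle by at most $1/5$. Move also the mass of each maximal run to its selected left neighbour. Along the antidiagonal, the partial sums of this second change lie in $[0,g]$, so it contributes at most $g$. For the lower bound, the smallest rectangle containing $a^+$ and the heaviest run contains no other scenario. The same holds for $a^-$.

Since $1/5+\eta<3/10-\eta/2$, the second step completes the pair $b^\pm$. From then on, adding one of $a^\pm$ leaves the error unchanged, because of the other one. Adding a point of the unique heaviest run decreases it. Hence all light points are selected before $a^\pm$, which proves the claim.

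Backward reduction can fail as well. For every $n\ge2$ we construct a distribution on $\mathbb R^4$ for which it meets no ties and ends with $\alpha_{\rm rect}\ge1/7$ (Theorem 6.1).

Our main result is that one change makes backward reduction nearly optimal. Replace the maximum in (3) by an $L_r$-norm over the test functions, $2\le r<\infty$, and call the resulting distance $\mathbb D_r$. Let $\sigma_j$ be the error of *optimal* reduction to $j$ scenarios for the worst distribution on the given scenarios. Theorem 2.2 states that backward reduction produces measures $\mathbb Q_n$ with

$$\mathbb D_r(\mathbb P,\mathbb Q_n)\le C\max\Big\{\sqrt{\frac{rj}{n}},\ \frac{rj}{n}\Big\}\,\sigma_j\qquad\text{whenever }n\ge64j,\tag{4}$$

where $C$ is absolute. Nothing is assumed about the scenarios, their dimension, or the structure of the test functions. We draw three conclusions from (4) and its proof.

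- For fixed $r$, backward reduction attains every polynomial worst-case rate of optimal reduction, including its logarithmic factors. The case $r=2$ contains all $L_2$-discrepancies and kernel distances.
- If $\mathcal F$ has $M$ members, the choice $r\approx\log M$ matches the worst-case optimum for $\mathbb D_{\mathcal F}$ with $O(\log M)$ times as many scenarios (Corollary 2.3).
- For polyhedral discrepancies with fixed normals, the error is $O((\log n)^s/n)$. Moreover, $O(j(\log N)^s)$ scenarios do as well as the best $j$ scenarios for the *given* distribution (Theorem 5.3). The rate $O((\log n)^s/n)$ carries over to (1) if $X$, $\Xi$ and $Y$ are bounded and the recourse costs are finite (Corollary 5.4).

The general guarantees known to us for greedy methods with probability weights in these distances are of the Monte Carlo order $n^{-1/2}$. Faster rates have required further geometric assumptions [2, 5, 19]. With signed weights in a Hilbert space, forward greedy methods are known to follow entropy numbers [14, 25]. For Kantorovich distances, approximation ratios of the two heuristics are studied in [4, 20].

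Fast rates with positive weights are available from constructions that are not greedy, for example [8, 17, 22]. For boxes, the order $(\log n)^{s-1/2}/n$ can be achieved [1, 18], and for $s\ge3$ no choice of points and weights beats $(\log n)^{s-1-o(1)}/n$ in the worst case [24]. Our polyhedral bound is thus larger by a factor $\sqrt{\log n}$ than the existence bound. What is new is that the classical heuristic attains it, without using any geometry.

The proof of (4) rests on the observation that optimal redistribution cancels the first-order effect of the next deletion. The remaining second-order effect is averaged over many possible deletions. Several tools come from discrepancy theory: semidefinite descriptions of good directions [3], eigenvalue bounds from hereditary assumptions [12], smooth potentials [13], the restriction to light atoms [22], and decompositions of polyhedra [16]. We also use restricted invertibility [23].

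Section 2 states the algorithm and the main theorem. Section 3 estimates the cost of one deletion and sums these costs. Section 4 supplies the directions needed for this estimate. Section 5 treats polyhedral discrepancies and the program (1). Section 6 contains the counterexample for backward reduction without smoothing.

## 2 Scenario reduction

Let $\mathbb P=\sum_{i=1}^Np_i\delta_{\xi^i}$ with distinct $\xi^i$. For nonempty $J\subset\{1,\dots,N\}$, let $S_J$ be the set of probability vectors in $\mathbb R^N$ that vanish outside $J$. We identify such vectors with measures. Logarithms are natural unless a base is shown, and $|\cdot|_2$ is the Euclidean norm.

Let $(\Omega,\mu)$ be a measure space, let $(f_\omega)_{\omega\in\Omega}$ be test functions, and let $2\le r<\infty$. We assume only that the functions $v_i(\omega):=f_\omega(\xi^i)$ belong to $L_r(\mu)$. The associated *distance of $L_r$ type* is

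$$\mathbb D_r(p,q):=\Big\|\sum_{i=1}^N(p_i-q_i)v_i\Big\|_r .$$

The value of the redistribution problem for the support $J$ is

$$\varphi(J):=\min\{\mathbb D_r(p,q):q\in S_J\}.\tag{5}$$

The following is Algorithm 5.2 of [10], with $\mathbb D_r$ in place of the discrepancy.

**Algorithm 2.1.** *Backward reduction.*

Step [0]: Put $J_N:=\{1,\dots,N\}$.

Step [1]: For $m=N,\dots,n+1$, choose $u\in J_m$ minimizing $\varphi(J_m\setminus\{u\})$, and put $J_{m-1}:=J_m\setminus\{u\}$.

Step [2]: Return a solution $\mathbb Q_n$ of (5) for $J=J_n$.

Ties may be broken arbitrarily. The algorithm solves at most $N^2$ smooth convex problems, namely minimizations of $\mathbb D_r^r$ over a simplex. We write $\mathbb Q_m$ for a solution of (5) on $J_m$ and put $\varepsilon_m:=\varphi(J_m)$. Then $0=\varepsilon_N\le\varepsilon_{N-1}\le\cdots$.

For any distance $\mathbb D$, the optimal error and its worst case are

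$$\operatorname{opt}_j(p,\mathbb D):=\min\{\mathbb D(p,q):q\in S_J,\ J\subset\operatorname{supp}p,\ \#J\le j\},$$

$$\sigma_j(\mathbb D):=\sup\{\operatorname{opt}_j(p',\mathbb D):p'\in S_{\{1,\dots,N\}}\}.$$

**Theorem 2.2.** *Let $2\le r<\infty$, $j\ge1$ and $64j\le n<N$. Then Algorithm 2.1 satisfies*

$$\mathbb D_r(\mathbb P,\mathbb Q_n)\le\max\Big\{80\sqrt{\frac{rj}{n}},\ 224\,\frac{rj}{n}\Big\}\,\sigma_j(\mathbb D_r).$$

*In particular, its error is at most $\sigma_j(\mathbb D_r)$ if $n\ge6400\,rj$, and at most $8r\,\sigma_{\lfloor n/64\rfloor}(\mathbb D_r)$ for every $n\ge64$.*

The proof is completed in Section 4. The constants are not optimized. The deletions depend neither on $j$ nor on $n$, so one run gives nested supports that satisfy all these estimates.

Now let $\mathcal F$ consist of $M$ functions on the scenarios. By *smoothed backward reduction for $\mathcal F$* we mean Algorithm 2.1 with $\mu$ the uniform probability measure on $\mathcal F$ and $r=\max\{2,\log M\}$. Since $M^{1/r}\le\mathrm e$, we have

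$$\mathbb D_r\le\mathbb D_{\mathcal F}\le\mathrm e\,\mathbb D_r.\tag{6}$$

Together with Theorem 2.2, this gives the following.

**Corollary 2.3.** *There is an absolute constant $C$ such that smoothed backward reduction for any class $\mathcal F$ of $M\ge2$ functions satisfies*

$$\mathbb D_{\mathcal F}(\mathbb P,\mathbb Q_n)\le\sigma_j(\mathbb D_{\mathcal F})\quad\text{if }Cj\log M\le n<N,$$

$$\mathbb D_{\mathcal F}(\mathbb P,\mathbb Q_n)\le C\log M\cdot\sigma_{\lfloor n/64\rfloor}(\mathbb D_{\mathcal F})\quad\text{if }64\le n<N.$$

**Remark 2.4.** The corollary applies to the problem-based distance of every stochastic program with real-valued integrands and finitely many first-stage decisions, with $M\le\#X$.

It also applies to the discrepancy over all half-spaces of $\mathbb R^s$, which is relevant for a chance constraint with random coefficients. Here $M\le(N+1)^{s+1}$. The proof of Theorem 2.2 uses $\sigma_j$ only for uniform distributions on $2j$ points. By [15], any $2j$ points can be two-coloured with imbalance $O_s(j^{1/2-1/(2s)})$ in every half-space. Keeping the smaller colour class gives the error $O_s(j^{-1/2-1/(2s)})$. Hence smoothed backward reduction has error $O_s(n^{-1/2-1/(2s)}\log N)$.

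## 3 Removing a single scenario

To delete a scenario, we move the current weights along a direction until one of them vanishes. The directions will be the columns of a matrix.

**Definition 3.1.** Let $L\subset\{1,\dots,N\}$ have $\ell\ge4$ elements, and put $v_L:=(v_i)_{i\in L}$. A symmetric matrix $A\in\mathbb R^{L\times L}$ is called *admissible* if

$$0\preceq A\preceq I,\qquad A\mathbf 1=0,\qquad\operatorname{tr}A\ge\tfrac34\ell .$$

We set

$$\rho(L):=\min_{A\text{ admissible}}\big\|(v_L^\top Av_L)^{1/2}\big\|_r,\qquad\rho_\ell:=\max_{\#L=\ell}\rho(L).$$

For $a,b\ge0$, define

$$\psi(a,b):=(a+b)^r-a^r-ra^{r-1}b=r(r-1)b^2\int_0^1(1-t)(a+tb)^{r-2}\,dt.\tag{7}$$

This function is homogeneous of degree $r$ and nondecreasing in both variables. The quotient $\psi(a,b)/b^2$ is nondecreasing in $b$.

**Lemma 3.2.** *Let $4\le\ell\le\#J$, and let $q$ solve (5). Suppose that $q_i\le w$ for at least $\ell$ indices $i\in J$. Then*

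$$\min_{u\in J}\varphi(J\setminus\{u\})^r\le\varphi(J)^r+\frac2\ell\,\psi\big(\varphi(J),2w\rho_\ell\big).$$

*Proof.* If $q_u=0$ for some $u\in J$, then $u$ can be deleted at no cost. So assume $q_i>0$ for all $i\in J$. Put $R:=\sum_i(p_i-q_i)v_i$, so that $\|R\|_r=\varphi(J)$.

Let $L\subset J$ consist of $\ell$ indices with $q_i\le w$, and let $A$ attain $\rho(L)$. The diagonal entries of $A$ lie in $[0,1]$ and sum to at least $3\ell/4$. Hence the set $U:=\{u\in L:A_{uu}\ge1/2\}$ has at least $\ell/2$ elements.

For $u\in U$, let $y^u$ be the $u$-th column of $A$, extended by zeros, and put $z_u:=\sum_iy^u_iv_i$. The entries of $y^u$ sum to zero, so $q-ty^u\in S_J$ for small $|t|$. Optimality of $q$ gives

$$\int|R|^{r-2}R\,z_u\,d\mu=0.\tag{8}$$

Let $t_u$ be the largest $t$ with $q-ty^u\ge0$. Then $t_u\le q_u/A_{uu}\le2w$. The probability vector $q-t_uy^u$ vanishes at some index of $J$, which need not be $u$. Therefore the left-hand side of the assertion is at most $\|R+t_uz_u\|_r^r$ for every $u\in U$.

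By Taylor's formula and (7), we have pointwise

$$|R+t_uz_u|^r\le|R|^r+rt_u|R|^{r-2}Rz_u+\psi(|R|,t_u|z_u|).$$

We integrate, use (8), and average over $U$. This gives

$$\min_{u\in J}\varphi(J\setminus\{u\})^r\le\|R\|_r^r+\frac2\ell\int\sum_{u\in U}\psi(|R|,t_u|z_u|)\,d\mu .\tag{9}$$

Put $H:=2w(v_L^\top Av_L)^{1/2}$. Since $A^2\preceq A$,

$$\sum_{u\in U}t_u^2z_u^2\le4w^2\,v_L^\top A^2v_L\le H^2 .$$

As $\psi(a,b)/b^2$ is nondecreasing in $b$, the sum in (9) is at most $\psi(|R|,H)$. The inequalities of Hölder and Minkowski give

$$\int H^2(|R|+tH)^{r-2}d\mu\le\|H\|_r^2\,(\|R\|_r+t\|H\|_r)^{r-2}.$$

By (7), it follows that $\int\psi(|R|,H)\,d\mu\le\psi(\|R\|_r,\|H\|_r)$. Finally, $\|H\|_r\le2w\rho_\ell$. □

The factor $2/\ell$ is what allows rates beyond $n^{-1/2}$. It arises because at least $\ell/2$ directions share the single bound $H$. We now sum over all deletions.

**Proposition 3.3.** *Let $4\le\ell\le n/2$, $n<N$ and $\theta\ge0$. Suppose that for every $m>n$ at least $\ell$ indices of $J_m$ have $\mathbb Q_m$-weight at most $2\theta/m$. Then*

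$$\varepsilon_n\le\theta\rho_\ell\,\max\Big\{14\sqrt{\frac r{\ell n}},\ \frac{7r}n\Big\}.$$

*The hypothesis always holds with $\theta=1$.*

*Proof.* At least $m-\ell+1\ge m/2$ of the $m$ weights are as large as the $\ell$-th smallest one. That weight is therefore at most $2/m$, which proves the last statement.

If $\theta\rho_\ell=0$, Lemma 3.2 gives $\varepsilon_n=0$. Otherwise put

$$b_m:=\frac{4\theta\rho_\ell}m,\qquad\tau:=\theta\rho_\ell\max\Big\{8\sqrt{\frac r{\ell n}},\frac{4r}n\Big\},\qquad a_m:=\max\{\varepsilon_m,\tau\}.$$

Then $a_N=\tau$. For $m>n$, Lemma 3.2 and the monotonicity and homogeneity of $\psi$ yield

$$a_{m-1}^r\le a_m^r+\frac2\ell\,\psi(a_m,b_m)\le a_m^r\Big(1+\frac2\ell\,\psi(1,b_m/\tau)\Big).$$

For $0\le rx\le1$ we have $\psi(1,x)\le\mathrm e^{rx}-1-rx\le r^2x^2$. This applies to $x=b_m/\tau$. Multiplying over $m$ and taking $r$-th roots, we obtain

$$\varepsilon_n\le\tau\exp\Big(\frac{2r}{\ell\tau^2}\sum_{m>n}b_m^2\Big)\le\tau\exp\Big(\frac{32\,r\,\theta^2\rho_\ell^2}{\ell n\tau^2}\Big)\le\sqrt{\mathrm e}\,\tau .$$

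Since $4\sqrt{\mathrm e}<7$, the assertion follows. □

## 4 Determining the directions

It remains to show that good admissible matrices exist whenever good reductions exist. These matrices occur only in the analysis. We use the Bourgain–Tzafriri restricted invertibility theorem in the form proved by Spielman and Srivastava [23]:

> *Let $B\ne0$ be a real $\ell\times\ell$ matrix and $0<\delta<1$. There is a set $K$ of at least $\lfloor\delta^2\|B\|_F^2/\|B\|_{\rm op}^2\rfloor$ indices such that $|By|_2^2\ge(1-\delta)^2\ell^{-1}\|B\|_F^2\,|y|_2^2$ for all $y$ supported in $K$.*

Here $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

**Proposition 4.1.** *If $\ell=32j\le N$, then $\rho_\ell\le\ell\,\sigma_j(\mathbb D_r)$.*

*Proof.* Fix $L$ with $\#L=\ell$, and let $Z:=\{y\in\mathbb R^L:\sum_iy_i=0\}$. Let $\mathcal G$ be the set of positive semidefinite matrices $G$ with

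$$G\mathbf 1=0\qquad\text{and}\qquad y^\top Gy\le\|y^\top v_L\|_r^2\quad(y\in Z).$$

This set is convex and compact.

Given an admissible $A$, choose $g\ge0$ in the unit ball of $L_{r/(r-2)}(\mu)$ with

$$\int g\,v_L^\top Av_L\,d\mu=\|v_L^\top Av_L\|_{r/2}.$$

For $r=2$, take $g=1$. Let $\Pi_Z$ be the orthogonal projection onto $Z$. By Hölder's inequality, the matrix $G:=\Pi_Z\big(\int g\,v_Lv_L^\top d\mu\big)\Pi_Z$ belongs to $\mathcal G$. Since $A=\Pi_ZA\Pi_Z$, it satisfies $\operatorname{tr}(AG)=\|v_L^\top Av_L\|_{r/2}$. The minimax theorem now gives

$$\rho(L)^2\le\min_A\max_{G\in\mathcal G}\operatorname{tr}(AG)=\max_{G\in\mathcal G}\min_A\operatorname{tr}(AG),\tag{10}$$

where $A$ ranges over the admissible matrices.

Fix $G\in\mathcal G$. Take an orthonormal eigenbasis of $G$ on $Z$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{\ell-1}$, and put $d:=8j=\ell/4$. The projection $A$ onto the eigenvectors numbered $d,\dots,\ell-1$ has rank $3\ell/4$. It is admissible, and

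$$\operatorname{tr}(AG)\le\ell\lambda_d.\tag{11}$$

Let $\Pi$ be the projection onto the first $d$ eigenvectors, so that $G\succeq\lambda_d\Pi$. Apply restricted invertibility to $B=\Pi$ with $\delta=1/2$. We obtain a set $K\subset L$ of $2j$ indices such that

$$|\Pi y|_2^2\ge\tfrac1{16}|y|_2^2\qquad\text{for all }y\text{ supported in }K.$$

Let $p'$ be the uniform distribution on $K$. Let $q'$ be an optimal reduction of $p'$ to at most $j$ scenarios, and put $y:=p'-q'\in Z$. Some $j$ entries of $y$ equal $1/(2j)$, and its other $j$ entries in $K$ sum to $-1/2$. Hence $|y|_2^2\ge1/(2j)$, and

$$\sigma_j(\mathbb D_r)^2\ge\|y^\top v_L\|_r^2\ge y^\top Gy\ge\lambda_d|\Pi y|_2^2\ge\frac{\lambda_d}{32j}=\frac{\lambda_d}\ell .$$

Together with (10) and (11), this gives $\rho(L)^2\le\ell^2\sigma_j(\mathbb D_r)^2$. □

*Proof of Theorem 2.2.* Apply Proposition 3.3 with $\theta=1$ and $\ell=32j$, and insert Proposition 4.1. Since $14\sqrt{32}<80$ and $7\cdot32=224$, the main estimate follows. The two special cases follow from $rj/n\le1/6400$ and from $rj/n\le r/64$, respectively. □

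## 5 Polyhedral discrepancies

Fix nonzero vectors $\nu^1,\dots,\nu^k$ spanning $\mathbb R^s$. Let $\mathcal B$ be the class of all sets

$$\{\xi\in\mathbb R^s:\underline a_i\le\langle\nu^i,\xi\rangle\le\bar a_i,\ i=1,\dots,k\},$$

where infinite bounds are allowed. This includes the rectangles and the classes $\mathcal B_{\mathrm{poly}(W)}$ of [10]. The intersection of such a set with $\{\xi^1,\dots,\xi^N\}$ is called a *trace*. Allowing strict inequalities produces no new traces, and there are at most $(N+1)^{2k}$ traces. Until Corollary 5.4, constants $C$ depend only on $s$ and $k$.

Here we estimate $\rho_\ell$ directly. The next two lemmas are variants of the decompositions in [16].

**Lemma 5.1.** *The indicator function of any $B\in\mathcal B$ is a linear combination of indicator functions of intersections of at most $s$ closed half-spaces with normals among $\pm\nu^1,\dots,\pm\nu^k$. The absolute values of the coefficients sum to at most $C$.*

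*Proof.* Consider $s+1$ inequalities $\langle d_i,\xi\rangle\le\beta_i$ with indicator functions $\chi_0,\dots,\chi_s$. Choose $c\ne0$ with $\sum_ic_id_i=0$. Then $\gamma:=\sum_ic_i(\langle d_i,\xi\rangle-\beta_i)$ does not depend on $\xi$.

If some point violates exactly the inequalities with $c_i>0$, then $\gamma\ge0$, strictly if some $c_i$ is positive. If some point violates exactly those with $c_i<0$, then $\gamma\le0$, strictly if some $c_i$ is negative. These cannot both happen. Hence, for some index set $E$,

$$\prod_{i\in E}(1-\chi_i)\prod_{i\notin E}\chi_i\equiv0.$$

Expanding this identity expresses $\chi_0\cdots\chi_s$ as a signed sum of fewer than $2^{s+1}$ shorter products. The function $\mathbb 1_B$ is a product of at most $2k$ factors, so at most $2k$ rounds of such substitutions suffice. □

**Lemma 5.2.** *Suppose that the test functions are indicators of traces and that $\mu$ is a probability measure. Then $\rho_\ell\le C(\log\ell)^{s-1}$ for $8\le\ell\le N$.*

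*Proof.* Fix $L$ with $\#L=\ell$. Put $\Gamma:=(1+\lfloor\log_2\ell\rfloor)^{s-1}$ and $\beta:=8(2k)^s\Gamma$.

Consider one of the $(2k)^s$ ordered $s$-tuples of normals $\pm\nu^i$. Each normal ranks the points of $L$ by $0,\dots,\ell-1$, with ties broken arbitrarily. A half-space with this normal cuts out an initial segment of the ranking. A *cell* consists of the points whose first $s-1$ ranks lie in prescribed dyadic intervals $[i2^h,(i+1)2^h)$, $0\le h\le\log_2\ell$. For $s=1$, the only cell is $L$.

Each point lies in at most $\Gamma$ cells. Each intersection of initial segments of the first $s-1$ rankings is a disjoint union of at most $\Gamma$ cells.

Order each cell by the last ranking, and cut it into consecutive *blocks* of exactly $\beta$ points, leaving a remainder at the end. There are at most $\ell\Gamma/\beta$ blocks. An intersection of initial segments of all $s$ rankings is a disjoint union of blocks and of at most $\beta\Gamma$ further points.

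Let $V\subset\mathbb R^L$ be spanned by $\mathbf 1$ and the indicator vectors of the blocks of all tuples. Then $\dim V\le\ell/8+1\le\ell/4$, so the projection $A$ onto $V^\perp$ is admissible. The indicator vector of each intersection in Lemma 5.1 has Euclidean distance at most $\sqrt{\beta\Gamma}$ from $V$. Consequently, for every $\omega$,

$$\big(v_L(\omega)^\top Av_L(\omega)\big)^{1/2}=\operatorname{dist}(v_L(\omega),V)\le C\Gamma .\qquad\square$$

To remove the dependence on $N$, we also use a smaller family of traces. For each of the $2k$ functions $g=\pm\langle\nu^i,\cdot\rangle$ and for $h=1,\dots,n$, let $t_h:=\min\{t:\mathbb P(g\le t)\ge h/n\}$. Choose for every $g$ one of the $2n+1$ sets $\emptyset$, $\{g<t_h\}$, $\{g\le t_h\}$, and intersect the chosen sets. Let $\mathcal C_n$ be the family of the resulting traces. It has at most $(2n+1)^{2k}$ members.

**Theorem 5.3.** *There is a constant $C=C(s,k)\ge1$ such that the following holds for $16\le n<N$, with $\Lambda:=C(\log n)^{s-1}\log N$.*

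*(a) Smoothed backward reduction for the family of all traces satisfies $\alpha_{\mathcal B}(\mathbb P,\mathbb Q_n)\le\Lambda/n$.*

*(b) For every $j\ge1$ with $n\ge8sj\Lambda$, the same measure satisfies*

$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q_n)\le\frac{8sj\Lambda}{n}\operatorname{opt}_j(\mathbb P,\alpha_{\mathcal B})\le\operatorname{opt}_j(\mathbb P,\alpha_{\mathcal B}).$$

*(c) Smoothed backward reduction for $\mathcal C_n$ satisfies $\alpha_{\mathcal B}(\mathbb P,\mathbb Q_n)\le C(\log n)^s/n$.*

*Proof.* Put $\ell:=\lfloor n/2\rfloor$. For every $\theta$ that satisfies the hypothesis of Proposition 3.3, Lemma 5.2 gives

$$\mathrm e\,\varepsilon_n\le C'\theta\,r\,\frac{(\log n)^{s-1}}n\tag{12}$$

with $C'=C'(s,k)$.

(a) For the family of all traces, $r\le2k\log(N+1)$. Thus (12) becomes $\mathrm e\,\varepsilon_n\le\theta\Lambda/n$ for a suitable $C$. Take $\theta=1$ and use (6).

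(b) Write $\alpha^*:=\operatorname{opt}_j(\mathbb P,\alpha_{\mathcal B})$, and let $H$ be the support of an optimal reduction. Use $s$ independent normals as coordinates. To each $\eta\in H$, each $i\le s$ and each side of $\eta_i$ we assign the set

$$\{\eta_1\}\times\dots\times\{\eta_{i-1}\}\times I\times\mathbb R^{s-i}.$$

Here $I$ is the largest open interval on that side, with endpoint $\eta_i$, for which the set misses $H$.

These at most $2sj$ sets cover the complement of $H$. Indeed, given $\xi\notin H$, choose $\eta\in H$ sharing a longest initial string of coordinates with $\xi$. Among these, choose one whose next coordinate is closest to that of $\xi$. Then $\xi$ lies in one of the sets assigned to $\eta$.

Each covering set has $\mathbb P$-measure at most $\alpha^*$, because it misses $H$. For $m>n$, (6) gives $\alpha_{\mathcal B}(\mathbb P,\mathbb Q_m)\le\mathrm e\,\varepsilon_n$. Hence

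$$\mathbb Q_m(\mathbb R^s\setminus H)\le2sj(\alpha^*+\mathrm e\,\varepsilon_n).$$

At least $m/2-j\ge m/4$ scenarios of $J_m$ lie outside $H$ and have a weight as large as the $\ell$-th smallest one. So the hypothesis of Proposition 3.3 holds with $\theta=4sj(\alpha^*+\mathrm e\,\varepsilon_n)$. We obtain

$$\mathrm e\,\varepsilon_n\le\frac{4sj\Lambda}n(\alpha^*+\mathrm e\,\varepsilon_n)\le\frac{4sj\Lambda}n\,\alpha^*+\frac{\mathrm e\,\varepsilon_n}2 .$$

Rearranging and using (6) proves (b).

(c) Now $r\le2k\log(2n+1)$. By (6) and (12) with $\theta=1$, the discrepancy over $\mathcal C_n$ is $O((\log n)^s/n)$.

On the scenarios, each half-space $\{g\le t\}$ lies between two of the sets used to define $\mathcal C_n$ whose probabilities differ by at most $1/n$. Thus every trace $B$ satisfies $B^-\subset B\subset B^+$ with $B^\pm\in\mathcal C_n$ and $\mathbb P(B^+\setminus B^-)\le2k/n$. Since $\mathbb Q_n(B^-)\le\mathbb Q_n(B)\le\mathbb Q_n(B^+)$, passing from $\mathcal C_n$ to $\mathcal B$ adds at most $2k/n$. □

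We return to the program (1). The stability estimate used in [10], which goes back to [21], involves the power $\alpha_{\mathcal B}^{1/(s+1)}$. This loss disappears if finitely many further normals are included.

**Corollary 5.4.** *Let $X$ and $\Xi$ be nonempty and bounded, let $Y$ be finite, and let $\Phi$ be finite on $\Xi-TX$. There are normals $\nu^1,\dots,\nu^k$ and a constant $C$, both independent of $\mathbb P$, with the following property. For every $\mathbb P$ with $N$ scenarios in $\Xi$ and every $16\le n<N$, the measure $\mathbb Q_n$ of Theorem 5.3(c) satisfies*

$$|v(\mathbb P)-v(\mathbb Q_n)|\le\sup_{x\in X}\Big|\int\Phi(\xi-Tx)\,(\mathbb P-\mathbb Q_n)(d\xi)\Big|\le C\,\frac{(\log n)^s}n .$$

*Proof.* The first inequality is clear. Since $\Phi$ is finite somewhere, the linear program in $y_1$ is dual feasible. Its value is a maximum of finitely many linear functions on the cone $\{Wy_1:y_1\ge0\}$, and $+\infty$ elsewhere. The function $\Phi$ is a minimum of finitely many shifted copies of this value function. Hence there is a finite hyperplane arrangement such that $\Phi$ is affine or identically $+\infty$ on each relatively open cell.

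Take as normals those of the arrangement, the nonzero gradients of the affine pieces, and the unit vectors. Let $\kappa$ bound the absolute values of all affine pieces on $\Xi-TX$. For a cell $E$ with affine piece $g$ and for $t\in\Xi-TX$,

$$g(t)\mathbb 1_E(t)=-\kappa\mathbb 1_E(t)+\int_{-\kappa}^{\kappa}\mathbb 1_{E\cap\{g\ge\tau\}}(t)\,d\tau .$$

After translation by $Tx$, every set on the right meets the scenarios in a trace. So each cell contributes at most $3\kappa\,\alpha_{\mathcal B}(\mathbb P,\mathbb Q_n)$ to the integral, uniformly in $x$. Sum over the cells and apply Theorem 5.3(c). □

## 6 Backward reduction without smoothing

We finally run Algorithm 2.1 with $\alpha_{\rm rect}$ in place of $\mathbb D_r$, as proposed in [10]. Identity (8) is then unavailable, and the deletion costs can add up linearly.

**Theorem 6.1.** *For every $n\ge2$ there is a finitely supported distribution $\mathbb P$ on $\mathbb R^4$ such that backward reduction with respect to $\alpha_{\rm rect}$ meets no ties and returns a measure with $\alpha_{\rm rect}(\mathbb P,\mathbb Q_n)\ge1/7$.*

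*Proof.* Give mass $1/3$ to each of $a:=(0,0,0,0)$ and $b:=(1,1,1,1)$. Put $K:=14n$. We add light scenarios $\xi^1,\dots,\xi^K$ with masses $p_i=\gamma(K+i)$, where $\gamma$ is chosen so that these masses sum to $1/3$.

Let $I_0:=\{1,4\}$, and assign the indices $2,3,5,6,\dots,K$ alternately to $I_1$ and $I_2$. With $t_i:=i/(K+1)$, define

$$\xi^1:=-b,\qquad\xi^4:=-\tfrac12b,\qquad\xi^i:=\begin{cases}(t_i,1-t_i,0,0),&i\in I_1,\\(0,0,t_i,1-t_i),&i\in I_2.\end{cases}$$

For $D\subset\{1,\dots,K\}$, let $p(D)$ be its mass, and let $\Delta(D)$ be the optimal discrepancy after deleting $D$. We prove that, for $1\le h\le u\le K$ and $D=\{1,\dots,h-1\}\cup\{u\}$,

$$\Delta(D)\ge\max\{p_u,\tfrac12p(D)\},\qquad\text{with equality if }u=h.\tag{13}$$

*Lower bound.* The rectangle $\{\xi^u\}$ gives $\Delta(D)\ge p_u$. This settles $h=1$, so let $h\ge2$. We partition the remaining scenarios into the traces of two rectangles $B_1$ and $B_2$.

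Consider $B_1=\prod_{i=1}^4[\beta,c_i]$ with $0\le c_i<1$, where $\beta=0$ if $4\in D$ and $\beta=-1/2$ otherwise. This rectangle contains $a$ and excludes $b$ and $\xi^1$. It contains $\xi^4$ exactly if $4\notin D$. From $I_1$ it takes the indices with $1-c_2\le t_i\le c_1$, which can be any interval of $I_1$. Independently, it can take any interval of $I_2$.

If $u\in I_1$, let $B_1$ take $\{i\in I_1:h\le i<u\}$ and $\{i\in I_2:i\ge h\}$. Let $B_2:=[t_{u+1},1]\times[0,1]^3$, which contains exactly $b$ and the $\xi^i$ with $i\in I_1$, $i>u$. The case $u\in I_2$ is symmetric. If $u=4$, let $B_1$ take all remaining light scenarios and put $B_2:=\{b\}$.

Every probability measure $\mathbb Q$ on the remaining scenarios now satisfies

$$1=\mathbb Q(B_1)+\mathbb Q(B_2)\le1-p(D)+2\alpha_{\rm rect}(\mathbb P,\mathbb Q).$$

Hence $\Delta(D)\ge p(D)/2$.

*Upper bound for $D=\{1,\dots,h\}$.* Add the mass $p(D)/2$ to each of $a$ and $b$. There are three kinds of rectangles.

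- A rectangle containing exactly one of $a,b$ has error at most $p(D)/2$.
- A rectangle containing both contains all scenarios of $I_1\cup I_2$. Its error is at most $p(D\cap I_0)$.
- A rectangle containing neither meets at most one of the three classes, because any rectangle that meets two classes contains $a$.

Writing $P_i:=p(D\cap I_i)$, we get $\Delta(D)\le\max\{p(D)/2,P_0,P_1,P_2\}$.

For $h\le3$, each $P_i$ is at most $p_h$. For $h\ge4$, we have $P_0=p_1+p_4=p_2+p_3\le P_1+P_2$. Since increasing masses are assigned alternately, also $|P_1-P_2|\le p_K<P_0$. So each $P_i$ is at most $p(D)/2$. This proves (13).

The right-hand side of (13) is strictly increasing in $u$ and is less than $1/3$. Deleting $a$ or $b$ gives an error of at least $1/3$. By induction, the algorithm deletes $\xi^1,\xi^2,\dots$ in this order, without ties. When $n$ scenarios remain, (13) and $p_K\le2/(3K)$ show that its error is at least

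$$\frac12\Big(\frac13-np_K\Big)\ge\frac16-\frac n{3K}=\frac17 .\qquad\square$$

**Remark 6.2.** All comparisons in this proof are strict. The same deletions therefore occur for $\mathbb D_r$, with $\mu$ uniform on the traces, once $r$ is large enough. By Theorem 5.3(c), the quantities $\sigma_j(\mathbb D_r)$ of these examples tend to zero as $j\to\infty$, uniformly in $K$ and $r$. Hence the dependence on $r$ cannot be removed from Theorem 2.2. The exponent must be large enough for (6), but not arbitrarily large.

Three questions are left open. We do not know whether Theorem 6.1 holds in dimensions two and three, or whether the exponent $s$ in Theorem 5.3(c) can be lowered to $s-1/2$. We also make no claim about forward selection for smoothed distances.
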